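# Counting Suffices for Byzantine Generals: Completeness of Threshold Guards for Finite Asynchronous Decision Tasks with $n>3t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold-based model checkers for Byzantine fault tolerance accept only anonymous processes with finite control that compare message counters with thresholds. We prove that this restriction loses nothing for a broad class of problems. Consider a task with finitely many inputs and outputs in which every correct process must always decide. Its requirements forbid combinations of input–output pairs, conditional on the set of correct inputs and on strict homogeneous linear inequalities in their multiplicities. Suppose arbitrary deterministic asynchronous algorithms solve the task whenever $n>\rho t$, where $\rho\ge3$. Then a single threshold-guarded algorithm solves it under the same condition, with $O(n^2)$ bits of communication. If the conditions involve only the set of inputs, the thresholds $t+1$ and $n-t$ suffice, the least feasible $\rho\ge3$ is rational, and every rational $\rho\ge3$ occurs. For broadcast specifications with $m$ inputs, completeness holds when $\rho\ge\max(3,m+1)$. In the usual counter semantics it fails at $\rho=3$ for a specification with 15 inputs.

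## I. Introduction

*Threshold Guards.* A fault-tolerant distributed algorithm describes a family of systems, indexed by the number $n$ of processes and a bound $t$ on the number of faults. The parameters obey a resilience condition such as $n>3t$. John, Konnov, Schmid, Veith, and Widder [1] showed how to model check such a family at once, provided it is written in a very small language. Processes have finite control and no names. They send every message to everybody, and they act when a message counter passes a threshold. The main example in [1] is the broadcast primitive of Srikanth and Toueg [2], whose thresholds are $t+1$ and $n-t$.

*Completeness.* Algorithm designers use a much richer language. In the general constructions for asynchronous Byzantine systems, every process reliably broadcasts its value [3], and processes exchange lists of the senders they have heard [4], [5]. This takes $n$ broadcast instances per round and local states that grow with $n$. Algorithms that combine many broadcast instances, possibly unboundedly many, are left as future work in [1].

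We ask whether the richer language is needed. If some algorithm solves a problem for $n>\rho t$, does a threshold-guarded algorithm solve it for $n>\rho t$? The answer determines which problems are within reach of the verification methods that grew out of [1]. It also determines whether a synthesis procedure for threshold guards can be complete.

*Contribution.* The answer is positive for deterministic asynchronous algorithms, every $\rho\ge3$, and all decision tasks of Definition 1 (Theorem 3). These tasks are finite, require a decision on all inputs, and do not refer to process names. They include crusader agreement, graded consensus, and approximate agreement on finite graphs and complexes. The given algorithms may use names and unbounded messages, and may be unrelated for different $(n,t)$. The proof has two steps.

**Step 1: From algorithms to tables.** We associate with the task a finite complex, its *nerve*, which records the requirements that can be in force simultaneously after $n-t$ inputs have been seen. We run the given algorithm along a family of executions indexed by the points of the nerve. Compactness then yields a finite decision table.

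**Step 2: From tables to threshold guards.** A fixed number of Srikanth–Toueg instances lets the processes converge on a small simplex of the subdivided nerve. They then read their decisions from the table.

For colorless tasks, whose requirements depend only on the set of inputs, we derive the optimal resilience in the range $\rho\ge3$ (Theorem 13). Synthesis is complete as a semi-decision procedure, and is decidable when the requirements only confine the outputs to edges of given graphs (Theorem 15).

We also treat broadcast specifications, in which outputs accumulate over time. With $m$ inputs, threshold guards are complete for $\rho\ge\max(3,m+1)$ (Theorem 17). This covers the binary setting of [1] at $n>3t$. Some restriction is necessary: with 15 inputs, there is a specification that $n$ reliable broadcasts solve for $n>3t$, but that no threshold algorithm solves in the semantics of [1] (Theorem 18).

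*Related work.* The model of [1] developed into threshold automata. These have complete verification procedures [6], [7] and synthesis procedures for given sketches [7], [8]. Recent work treats modular [9] and round-based [10] algorithms. All of these results start from an algorithm or sketch already written with threshold guards.

The closest work on solvability is by Mendes, Tasson, and Herlihy [4]. For fixed $n$ and $t$, they reduce a Byzantine task to a dual crash task by reliably broadcasting full-information messages. For *strict* colorless tasks they obtain a resilience bound from the dimension of the input complex. Dolev and Gafni [5] give a related reduction to crash faults with corrupted inputs. Neither reduction produces finite-state anonymous algorithms. Delporte-Gallet et al. [11] show that names are unnecessary for colorless tasks in shared memory with crashes. Mizrahi Erbes and Wattenhofer [12] achieve quadratic communication for approximate agreement on trees and on the line.

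We use several known ideas. Decision maps on subdivided complexes come from Herlihy and Shavit [13]. Our family of executions is a geometric counterpart of the Borowsky–Gafni simulation [14]. Step 2 combines one echo instance per value, as in [15], with stable vectors [16] and barycentric agreement [4]. Our compatibility relation is akin to the similarity of input configurations used by Civit et al. for consensus [17]. The covering numbers in Theorem 13 are a fractional analogue of the Helly numbers that govern convex agreement [18].

In this paper, "completeness" always refers to the expressive power of the language, and not to the precision of an abstraction.

## II. System Model with Arbitrary Algorithms

*Algorithms.* Fix integers $n>t\ge1$. Processes $1,\dots,n$ are connected pairwise by asynchronous channels that reveal the sender. An *algorithm for $(n,t)$* assigns to each process a deterministic machine whose initial state depends on its input. The machines may differ and may have infinitely many states.

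In a step, a process receives a finite, possibly empty, set of pending messages, changes its state, and sends finitely many messages. Outputs are recorded irrevocably in the state, and a process may keep running after an output.

In an execution, $f\le t$ processes are faulty and behave arbitrarily. The execution is *admissible* if every correct process takes infinitely many steps and every message between correct processes is received.

*Histograms.* Inputs come from a finite set $V$ of size $m$. For $x,y\in\mathbb R^V$ and $U\subseteq V$, write $x(U)=\sum_{v\in U}x_v$ and $|x|=x(V)$. Let $x\vee y$ be the coordinatewise maximum. The *histogram* $h$ of an execution counts the correct processes with each input, so $|h|=n-f$.

**Definition 1 (Decision task).** A *decision task* $\mathcal T$ consists of $V$, a finite set $O$ of outputs, and a finite set $\mathcal C$ of *clauses* $c=(S_c,P_c,\Delta_c)$, where

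- $S_c$ is a nonempty subset of $V$;
- $P_c(h,n,t)$ is a possibly empty conjunction of strict homogeneous linear inequalities with rational coefficients;
- $\Delta_c$ is a family of subsets of $V\times O$, closed under taking subsets.

An algorithm *solves $\mathcal T$ at $(n,t)$* if two conditions hold in every admissible execution. First, every correct process outputs exactly one value. Second, for every clause $c$ with $\operatorname{supp}h=S_c$ and $P_c(h,n,t)$, the set of input–output pairs of the correct processes belongs to $\Delta_c$.

The task is *solvable under $n>\rho t$* if, for all integers $t\ge1$ and $n>\rho t$, some algorithm solves it at $(n,t)$.

A task is *colorless* if all $P_c$ are empty. We may then assume exactly one clause for each nonempty $S\subseteq V$, and we identify it with $S$. Nonempty $P_c$ express requirements such as "if $h_1>h_0+2t$, then all outputs are 1".

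We always assume a clause $c_0$ with $S_{c_0}=V$ and empty $P_{c_0}$, adding a vacuous one if needed. Throughout, $d=|\mathcal C|$.

## III. Threshold-guarded Algorithms

### A. Framework

**Definition 2 (Threshold algorithm).** A *threshold algorithm* has finitely many message types, status values, and rules, all independent of $n$ and $t$. The initial status depends only on the input. A rule has a conjunction of guards, changes the status, and sends some message types to all processes. A guard has the form
$$\textstyle\sum_\mu a_\mu\cdot \mathit{rcvd}_\mu\ \ge\ b_0+b_1n+b_2t,\qquad a_\mu\in\mathbb N_0,\ b_i\in\mathbb Z .$$
The status graph is acyclic, and a process sends each type at most once. The algorithm is *basic* if every guard is $\mathit{rcvd}_\mu\ge t+1$ or $\mathit{rcvd}_\mu\ge n-t$.

We use the *counter semantics* of [1]. Let $\mathit{nsnt}_\mu$ be the number of correct processes that have sent $\mu$. In a step, a correct process may raise each of its counters $\mathit{rcvd}_\mu$ to any value up to $\mathit{nsnt}_\mu+f$. It then fires the first enabled rule, if there is one. An execution is admissible if every correct process takes infinitely many steps and eventually has $\mathit{rcvd}_\mu\ge\mathit{nsnt}_\mu$ forever, for all $\mu$.

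A threshold algorithm *solves* a task if it meets the requirements in all these executions. It then also solves the task in the model of Section II, with $\mathit{rcvd}_\mu$ counting distinct senders. The correct processes send $O(n^2)$ bits, with a constant that depends on the algorithm.

### B. Completeness for Decision Tasks

**Theorem 3.** *Let $\rho\ge3$ be real, and let $\mathcal T$ be a decision task that is solvable under $n>\rho t$. Then a single threshold algorithm solves $\mathcal T$ at all $(n,t)$ with $n>\rho t$. If $\mathcal T$ is colorless, the algorithm can be chosen basic.*

Section IV gives the construction. All proofs are in the appendices.

## IV. Translation Scheme

### A. The Nerve of a Task

Let $H_c(n,t)$ be the set of real vectors $h\ge0$ with $\operatorname{supp}h\subseteq S_c$, $|h|\ge n-t$, and $P_c(h,n,t)$. A vector $w\ge0$ is *compatible* with $c$ if $|w\vee h|\le n$ for some $h\in H_c(n,t)$.

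Think of $w$ as the inputs seen so far. The inequality says that $n$ processes suffice to explain $w$ when the correct inputs are $h$. Surplus entries come from faulty processes, and missing entries belong to slow ones. Decreasing $w$ preserves compatibility.

**Definition 4 (Nerve).** The simplices of the complex $\mathcal N(n,t)$ are the nonempty sets $K\subseteq\mathcal C$ such that some $w\ge0$ with $|w|=n-t$ is compatible with all $c\in K$.

For a colorless clause $S$ and $|w|\le n$,
$$w\text{ is compatible with }S\iff w(V\setminus S)\le t. \tag{1}$$
Indeed, $|w\vee h|\ge w(V\setminus S)+n-t$ for $h\in H_S(n,t)$. Conversely, take $h$ supported in $S$, with $h\ge w$ on $S$ and $|h|=n-w(V\setminus S)$.

Let $\mathcal N$ be any complex with vertices in $\mathcal C$. The barycentric subdivision $\operatorname{sd}$ of a complex has the simplices as vertices and the chains under inclusion as simplices. Put
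$$X_1=\operatorname{sd}\mathcal N,\qquad X_{j+1}=\operatorname{sd}X_j.$$
Every simplex of $X_j$ has at most $d$ vertices. Let $D^c_1\subseteq X_1$ consist of the chains all of whose members contain $c$, and put $D^c_{j+1}=\operatorname{sd}D^c_j$.

Let $Z$ be the geometric realization of $X_1$, with barycentric coordinates $(z_K)_{K\in\mathcal N}$. Every $X_j$ triangulates $Z$. Every $D^c_j$ triangulates
$$Z^c=\{z\in Z: z_K=0\text{ whenever }c\notin K\}.$$

**Definition 5 (Table).** A *table* for $\mathcal N$ consists of $k\ge1$ and a value $\delta(u,v)\in O$ for each vertex $u$ of $X_k$ and each $v\in V$, such that
$$\{(v,\delta(u,v)):u\in\sigma,\ v\in S_c\}\in\Delta_c$$
for every clause $c$ and every simplex $\sigma$ of $D^c_k$.

The argument $v$ is needed because a process can trust its own input even when it cannot convince others of it. A table for $\mathcal N$ restricts to a table for every subcomplex.

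### B. From Algorithms to Tables

We vary the inputs and the schedule with a point $z\in Z$. To observe the algorithm, we reserve a few processes with fixed inputs, called *probes*. A process *stops* if it takes only finitely many steps, possibly none.

**Proposition 6.** *Let $\mathcal A$ be an algorithm for $(n,t)$, and let $L,q\ge1$ be integers with $L+qm\le n$. Let $w:Z\to\mathbb R^V_{\ge0}$ be linear with $|w(z)|=L$. Designate $L$ ordinary processes and, for each $v\in V$, $q$ further processes as $v$-probes. There are executions $E(z)$, $z\in Z$, in which only these participants take steps, all according to $\mathcal A$, such that:*

1. *At most $d$ participants stop. The others receive every message sent to them.*
2. *Every $v$-probe has input $v$. At most $w_v(z)+2$ ordinary processes take a step with input $v$, and none does if $w_v(z)=0$.*
3. *If a process reaches a state in $E(z)$, it reaches that state in $E(z')$ for all $z'$ near $z$.*

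The number of stopped participants is thus bounded independently of $n$. The next proposition passes from the points of $Z$ to a finite triangulation.

**Proposition 7.** *Let $F$ map $Z$ to the subsets of a finite set. Suppose every $z$ has a neighborhood on which $F\supseteq F(z)$. Then there are $k\ge1$ and points $z_u\in Z$, one for each vertex $u$ of $X_k$, such that:*

1. *For every simplex $\sigma$ of $X_k$, the sets $F(z_u)$, $u\in\sigma$, form a chain.*
2. *If $u\in Z^c$, then $z_u\in Z^c$.*

Probes and rounding consume a constant margin. Put $B=d+3$. A pair $(w,h)$ of nonnegative vectors is *robust for $c$ at $(n,t)$* if
$$\operatorname{supp}h\subseteq S_c,\qquad |h|\ge n-t,\qquad |w\vee h|\le n-mB,$$
and $P_c(h+e,n,t)$ holds for all $e\in[0,B]^V$. The robust pairs form a convex set.

**Theorem 8.** *Suppose some algorithm solves the decision task $\mathcal T$ at $(n,t)$. Suppose each simplex $K$ of $\mathcal N$ has a vector $w^K$ with $|w^K|=n-t$, and each $c\in K$ has a vector $h^{K,c}$ such that $(w^K,h^{K,c})$ is robust for $c$ at $(n,t)$. Then $\mathcal N$ has a table.*

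Since the resilience condition is strict, scaling the parameters provides the margin.

**Corollary 9.** *Let $\rho\ge3$. If $\mathcal T$ is solvable under $n>\rho t$, then $\mathcal N(n,t)$ has a table whenever $n>\rho t$.*

### C. From Tables to Threshold Guards

A process with input $v$ sends $\langle\mathrm{in},U\rangle$ for every $U\subseteq V$ that contains $v$. These messages allow clauses to be refuted.

**Proposition 10.** *For every clause $c$ there is a finite disjunction $\mathit{Ref}_c$ of guards such that, in every admissible execution with histogram $h$:*

1. *If $h\in H_c(n,t)$, then $\mathit{Ref}_c$ never holds at a correct process.*
2. *If $h$ is not compatible with $c$, then $\mathit{Ref}_c$ eventually holds forever at every correct process.*

*For a colorless clause $S$, one may take $\mathit{rcvd}_{\langle\mathrm{in},V\setminus S\rangle}\ge t+1$.*

Figure 1 runs one Srikanth–Toueg instance for every *token*. The tokens of level 0 are the clauses. The tokens of level $j\in\{1,\dots,k\}$ are the vertices of $X_j$. A process keeps an initially empty set $A_j$ of accepted tokens for each level.

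```
1 initially:                 send <in,U> for all U containing v; announce(0)
2 upon Ref_c:                send <echo,0,c>
3 upon <vote,j,u> from n-t:  send <echo,j,u>               (1 <= j <= k)
4 upon <echo,j,u> from t+1:  send <echo,j,u>               (0 <= j <= k)
5 upon <echo,j,u> from n-t:  add u to A_j; announce(j)     (0 <= j <= k)

announce(0):         if C \ A_0 is a simplex of N, send <vote,1,C \ A_0>
announce(j), 0<j<k:  if A_j is a simplex of X_j,   send <vote,j+1,A_j>
announce(k):         do nothing
```

*Fig. 1. The threshold algorithm for $\mathcal N$ and $k$, with input $v$. Each rule instance fires at most once, and no message is sent twice.*

A process keeps working at all levels. This matters for progress: the first votes of the correct processes may be spread too thinly to reach a threshold, but their last votes coincide.

**Theorem 11.** *Let $n>3t$ and $\mathcal N\supseteq\mathcal N(n,t)$. In every admissible execution of Figure 1, the sets $A_k$ of all correct processes reach the same final value $\tau$. This set is a simplex of $D^c_k$ for every clause $c$ such that the histogram belongs to $H_c(n,t)$.*

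Given a table, a process outputs $\delta(u,v)$, where $u$ is the first token it adds to $A_k$. We obtain the following characterization, which contains Theorem 3.

**Corollary 12.** *For a decision task $\mathcal T$ and $\rho\ge3$, the following are equivalent:*

- *(a) $\mathcal T$ is solvable under $n>\rho t$.*
- *(b) $\mathcal N(n,t)$ has a table whenever $n>\rho t$.*
- *(c) A single threshold algorithm, basic if $\mathcal T$ is colorless, solves $\mathcal T$ whenever $n>\rho t$.*

## V. Optimal Resilience and Synthesis

### A. The Resilience of a Colorless Task

For a family $K$ of nonempty subsets of $V$, let
$$\nu(K)=\sup\{|w| : w\ge0,\ w(V\setminus S)\le1\text{ for all }S\in K\}.$$
If $\bigcap K\ne\emptyset$, then $\nu(K)=\infty$. Otherwise $\nu(K)$ is rational and at most $m$. By linear programming duality, it is the fractional covering number of $V$ by the sets $V\setminus S$.

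By (1), $K\in\mathcal N(n,t)$ if and only if $n\le(1+\nu(K))\,t$. The largest nerve that occurs for $n>\rho t$ is therefore
$$\mathcal N_\rho=\{K\neq\emptyset:1+\nu(K)>\rho\}.$$

**Theorem 13.** *Let $\mathcal T$ be a colorless decision task with $m$ inputs, and let $b=m^2(2^m+2)$.*

1. *The set of $\rho\ge3$ for which $\mathcal T$ is solvable under $n>\rho t$ is empty or an interval $[\rho^*,\infty)$. In the latter case, $\rho^*=3$ or $\rho^*=1+\nu(K)\le m+1$ for some $K$.*
2. *If any algorithm solves $\mathcal T$ at a single pair with $n>t>b$, then $\rho^*$ exists, and either $\rho^*=3$ or $n\ge\rho^*t-b$.*

Thus, when $\rho^*>3$ and $t>b$, no algorithm saves more than a constant number of processes over a basic threshold algorithm.

There is also a cutoff for solvability. For fixed $m$, only finitely many values of $\rho^*$ are possible. Hence there is $t_0=t_0(m)$ such that any solution at the single pair $(3t_0+1,t_0)$ implies a basic threshold algorithm for all $n>3t$.

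### B. Case Study

Let $p\ge2\ell$ and $\ell\ge1$ be integers, and let $V=\mathbb Z_p$. Let $K_0$ consist of the complements of the $p$ cyclic intervals of length $\ell$. In the *chain task*, each process outputs a proper subset of $K_0$. The outputs must form a chain. If the set $S$ of correct inputs belongs to $K_0$, every output must contain $S$ as an element.

**Proposition 14.** *The chain task has $\rho^*=1+p/\ell$. Hence every rational number $\rho\ge3$ is the value $\rho^*$ of a colorless task.*

For $p=5$ and $\ell=2$, the optimal condition is $n>3.5\,t$. The algorithm that achieves it still uses only the thresholds $t+1$ and $n-t$.

### C. Synthesis

A colorless task is *output-only* if clause $S$ just requires the outputs to form a simplex of a complex $\Gamma(S)$, where $\Gamma(S)\subseteq\Gamma(S')$ for $S\subseteq S'$.

**Theorem 15.**

1. *There is a procedure that, given a decision task and a rational $\rho\ge3$, halts exactly if the task is solvable under $n>\rho t$. It then returns a threshold algorithm for the task.*
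2. *Solvability is undecidable, already for output-only tasks with three inputs and $\rho=4$.*
3. *For output-only tasks in which $\Gamma(V)$ is a graph, solvability for some $\rho\ge3$ implies solvability under $n>3t$, and is decidable.*

## VI. Broadcast Specifications

In the specifications of [1], a process need not decide. It may accept at any time, or never.

**Definition 16 (Broadcast task).** Processes may irrevocably emit events from a finite set $\mathcal E$. The *outcome* of a process is the set of all events it ever emits. A *broadcast task* gives, for each nonempty $S\subseteq V$, a family $\Delta_S$ of subsets of $V\times2^{\mathcal E}$, closed under taking subsets. It requires that, in every admissible execution whose set of correct inputs is $S$, the set of input–outcome pairs of the correct processes belongs to $\Delta_S$.

The conjunction of unforgeability, correctness, and relay in [1] is a broadcast task with two inputs and one event. All outcomes must be equal. They must be empty if all inputs are 0, and nonempty if all inputs are 1.

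**Theorem 17.** *Consider a broadcast task with $m$ inputs. There is $b'$, depending only on $m$ and $|\mathcal E|$, with the following property. If any algorithm solves the task at a single pair with $n>t\ge b'$, then one basic threshold algorithm solves it whenever $n>\max(3,m+1)\,t$.*

In particular, a binary broadcast task that is solvable under any condition $n>\rho t$ is solved by finitely many Srikanth–Toueg instances under $n>3t$. For more inputs, completeness at $\rho=3$ can fail.

**Theorem 18.** *There is a broadcast task with 15 inputs that is solvable under $n>3t$, but that no threshold algorithm solves in the counter semantics at $(n,t)=(14s,4s)$, for any integer $s\ge1$.*

The proof does not depend on the form of the guards. It does use that the counter semantics forgets which received messages came from faulty senders. We make no such claim for the message-passing semantics.

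## VII. Conclusions

For the decision tasks of Definition 1 and resilience conditions $n>\rho t$ with $\rho\ge3$, threshold guards are as powerful as arbitrary deterministic asynchronous algorithms. Names, unbounded messages, and unboundedly many broadcast instances can all be removed without changing the resilience condition. The resulting automata may be very large.

Our results do not cover $n\le3t$, infinite value domains, or randomized algorithms. It also remains open to characterize the broadcast tasks that threshold algorithms solve for $3t<n\le(m+1)t$.

## Appendix A. Families of Executions

**Proof of Proposition 6.** Write $V=\{1,\dots,m\}$ and $s_v(z)=w_1(z)+\dots+w_v(z)$, so $s_0=0$ and $s_m=L$. Number the participants $1,\dots,N$, with the ordinary ones first. Divide time into slots $j=1,2,\dots$. Slot $j$ is *owned* by the participant congruent to $j$ modulo $N$.

*Walls.* We define inductively numbers $a_j\in(0,1/j)$ and continuous piecewise linear functions $g_j$ on $Z$. Let $\Phi_j$ consist of $g_1,\dots,g_{j-1}$ and, if $j\le L$, the functions $j-s_v$ for $0\le v\le m$. Once $a_j$ is chosen, put
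$$W_j=\{z:\varphi(z)=a_j\text{ for some }\varphi\in\Phi_j\},$$
$$g_j(z)=\min\{|\varphi(z)-a_i| : i\le j,\ i\equiv j \!\!\pmod N,\ \varphi\in\Phi_i\}.$$
We call $W_j$ a *wall*. The function $g_j$ vanishes exactly on the walls of those slots $i\le j$ that have the same owner as $j$.

To choose $a_j$, let $Y$ be $Z$ or an intersection of earlier walls, and let $\varphi\in\Phi_j$. Write $Y$ as a finite union of polytopes on each of which $\varphi$ is affine. Exclude every value that $\varphi$ takes constantly on one of these polytopes. Over all $Y$ and $\varphi$, only finitely many values are excluded. Choose any other $a_j\in(0,1/j)$.

Then $W_j$ meets every nonempty such $Y$ in a set of smaller dimension. Since $\dim Z\le d$, any $d+1$ walls with distinct indices have empty intersection.

*Inputs.* If an ordinary process $j$ has $g_j(z)>0$, give it the unique input $v$ with
$$s_{v-1}(z)<j-a_j<s_v(z).$$
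Otherwise it will take no step. The processes with input $v$ lie in the open interval $(s_{v-1}(z),s_v(z)+1)$, and there are none if $w_v(z)=0$. This gives item 2.

*Schedule.* The execution $E(z)$ goes through the slots in order. It skips slot $j$ if $g_j(z)=0$. Otherwise the owner takes a step. In this step it receives all its pending messages that were sent in slots $i<j$ with $g_i(z)>a_j$.

A participant stops exactly if $z$ lies on one of its walls, so at most $d$ participants stop. If a message is sent in slot $i$, then $g_i(z)>0$. Since $a_j\to0$, an addressee that does not stop receives it. This gives item 1.

*Local constancy.* We show by induction on $j$ that, if $g_j(z)>0$, the step in slot $j$ is the same for all $z'$ near $z$. The slot is executed near $z$ by continuity. The owner's input is constant near $z$, and so are its earlier steps by induction. Since $z\notin W_j$, the set $\{i<j:g_i(z')>a_j\}$ is constant near $z$. Each slot $i$ in this set has $g_i(z)>0$, so by induction it sends the same messages near $z$. Determinism completes the induction and gives item 3. ∎

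**Proof of Proposition 7.** Enlarge $F(z)$ by a new symbol for every coordinate $K$ with $z_K>0$. This preserves the hypothesis, and item 1 for the enlarged map implies item 1 for the original one. The sets $Z_r=\{z:|F(z)|\le r\}$ are closed.

For $r=0,1,\dots$, up to the maximum of $|F|$, we define compact sets $C_r$, numbers $\varepsilon_r>0$, and open sets $N_r$. Put
$$C_r=Z_r\setminus(N_0\cup\dots\cup N_{r-1}),$$
and let $N_r$ be the open $\varepsilon_r$-neighborhood of $C_r$ in $Z$. Inductively, $Z_r\subseteq N_0\cup\dots\cup N_r$. Hence $|F|=r$ on $C_r$.

Choose $\varepsilon_r$, no larger than its predecessors, such that
$$z\in C_r,\ \operatorname{dist}(z,z')<3\varepsilon_r\ \Longrightarrow\ F(z)\subseteq F(z'). \tag{2}$$
If this were impossible, compactness would give sequences $z_i\in C_r$ and $z_i'$ with a common limit $z\in C_r$ and $F(z_i)\not\subseteq F(z'_i)$. For large $i$, both sets contain $F(z)$, and $F(z_i)=F(z)$ by cardinality. This is a contradiction.

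Take $k$ so large that all simplices of $X_k$ have diameter below every $\varepsilon_r$. For each vertex $u$, choose $r$ with $u\in N_r$ and a point $z_u\in C_r$ with $\operatorname{dist}(u,z_u)<\varepsilon_r$.

If $u,u'$ lie in one simplex and have indices $r\le r'$, then $\operatorname{dist}(z_u,z_{u'})<3\varepsilon_r$. So (2) gives item 1. It also gives $F(z_u)\subseteq F(u)$. Thus every positive coordinate of $z_u$ is positive at $u$, which gives item 2. ∎

## Appendix B. Detailed Proofs

**Proof of Theorem 8.** Apply Proposition 6 with $L=n-t$, $q=d+1$, and $w(z)=\sum_K z_Kw^K$. Robustness gives $L\le n-mB$, so there are enough processes.

At least $L+qm-d\ge n-t$ participants do not stop. Hence $E(z)$ is admissible with these participants as the correct processes. In particular, for every $v$, some $v$-probe produces an output in $E(z)$.

*Claim.* Let $z\in Z^c$. Let $Y$ be the set of pairs $(v,o)$ such that $v\in S_c$ and some $v$-probe outputs $o$ in $E(z)$. Then $Y\in\Delta_c$.

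To prove the claim, put $h=\sum_{K\ni c}z_Kh^{K,c}$. By convexity, $(w(z),h)$ is robust for $c$. Define an integer vector by $\hat h_v=\lceil h_v\rceil+d+1$ for $v\in S_c$, and $\hat h_v=0$ otherwise. Then $\hat h-h\in[0,B]^V$, so
$$\operatorname{supp}\hat h=S_c,\qquad |\hat h|\ge n-t,\qquad P_c(\hat h,n,t).$$

Take a finite prefix of $E(z)$ that contains all outputs of probes. Let $x_v$ count the processes with input $v$ that take a step in it. Then $x_v\le w_v(z)+B$, and therefore
$$|x\vee\hat h|\le|w(z)\vee h|+mB\le n. \tag{3}$$

We now choose a new set of correct processes. For each $v\in S_c$, take $\min(x_v,\hat h_v)$ of the processes that have started with input $v$, including all $v$-probes that have started. Add $\max(\hat h_v-x_v,0)$ processes that have not started, and give them input $v$. By (3), enough unstarted processes are available.

The remaining $n-|\hat h|\le t$ processes are faulty. Extend the prefix to an admissible execution. Its histogram is $\hat h$, so clause $c$ applies. All pairs in $Y$ belong to correct processes, and the claim follows by closure under subsets.

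Let $F(z)$ be the set of pairs $(p,o)$ such that probe $p$ outputs $o$ in $E(z)$. By Proposition 6(3), Proposition 7 applies to $F$. Let $\delta(u,v)$ be the output of any $v$-probe in $E(z_u)$.

Consider a simplex $\sigma$ of $D^c_k$, and take $u^*\in\sigma$ with the largest $F(z_{u^*})$. For every $u\in\sigma$ and $v\in V$, some $v$-probe outputs $\delta(u,v)$ in $E(z_{u^*})$. Since $z_{u^*}\in Z^c$, the claim shows that $\delta$ is a table. ∎

**Proof of Corollary 9.** Fix $n>\rho t$. For $K\in\mathcal N(n,t)$ and $c\in K$, choose $w^K$ and $h^{K,c}\in H_c(n,t)$ with $|w^K|=n-t$ and $|w^K\vee h^{K,c}|\le n$.

Choose a rational $t'>t$, and put $\theta=(n-t')/(n-t)<1$. If $t'$ is close enough to $t$, then $n>\rho t'$ and all the finitely many strict conditions $P_c(\theta h^{K,c},n,t')$ hold.

Let $\lambda$ be a large integer such that $\lambda t'$ is an integer, and multiply all chosen vectors by $\lambda\theta$. The resulting pairs $(w,h)$ satisfy
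$$|w|=\lambda n-\lambda t'\le|h|,\qquad |w\vee h|\le\lambda\theta n\le\lambda n-mB.$$
By homogeneity, the slack in $P_c(h,\lambda n,\lambda t')$ grows linearly with $\lambda$, so it absorbs every $e\in[0,B]^V$. The pairs are thus robust at $(\lambda n,\lambda t')$. Some algorithm solves $\mathcal T$ at this pair, so Theorem 8 gives a table for $\mathcal N(n,t)$. ∎

**Proof of Proposition 10.** Write $r_U$ for the counter of $\langle\mathrm{in},U\rangle$. Let $\mathit{Ref}_c$ say that no $h'\in H_c(n,t)$ satisfies
$$r_U+h'(V\setminus U)\le n\quad\text{for all }U\subseteq V. \tag{4}$$
Eliminate $h'$ by the Fourier–Motzkin method. This forms only nonnegative combinations of inequalities, so the $r_U$ keep nonnegative coefficients on the smaller side. Negating and clearing denominators gives a finite disjunction of guards.

At all times, $r_U\le h(U)+f=n-h(V\setminus U)$. So if $h\in H_c(n,t)$, then $h'=h$ satisfies (4). This proves item 1.

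Eventually $r_U\ge h(U)$ for all $U$. From then on, any solution $h'$ of (4) satisfies
$$|h\vee h'|=\max_U\big(h(U)+h'(V\setminus U)\big)\le n,$$
which makes $h$ compatible with $c$. This proves item 2.

For the colorless guard, item 1 holds because $r_{V\setminus S}\le f$ when $\operatorname{supp}h\subseteq S$. Item 2 follows from (1). ∎

**Proof of Theorem 11.** Let $h$ be the histogram. Let $\sigma_j$ be the set of level-$j$ tokens for which some correct process fires rule 2 or 3.

*Echoes.* The usual properties of [2] hold.

- If a correct process accepts $u$, some correct process has echoed $u$. The first one to do so cannot have used rule 4, so $u\in\sigma_j$.
- If a correct process accepts $u$, at least $n-2t\ge t+1$ correct processes have echoed it. Hence all correct processes echo and accept it.
- If all correct processes fire rule 2 or 3 for $u$, they all accept it.

Thus $A_j$ has a common final value $A_j^*\subseteq\sigma_j$.

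*Chains.* Let $j\ge1$. The level-$j$ votes of one correct process form a chain, because $A_{j-1}$ only grows. Every token in $\sigma_j$ has at least $n-t-f$ correct voters. Any two such tokens therefore have at least
$$2(n-t-f)-(n-f)\ge n-3t>0$$
correct voters in common, and so are comparable. Hence $\sigma_j$ is empty or a simplex of $X_j$.

*Progress.* Put $K=\mathcal C\setminus A_0^*$. By Proposition 10, $K$ contains $c_0$, and $h$ is compatible with every clause in $K$. Since $|h|\ge n-t$, we have $K\in\mathcal N(n,t)\subseteq\mathcal N$. Every correct process votes for $K$ in its last call of announce(0). Hence $K\in A_1^*$.

If $1\le j<k$ and $A_j^*\ne\emptyset$, then $A_j^*$ is a simplex of $X_j$. All correct processes vote for it, so $A^*_j\in A^*_{j+1}$. It follows that $\tau=A_k^*$ is nonempty.

*Validity.* Let $h\in H_c(n,t)$. Then $c\notin\sigma_0$, so every correct level-1 vote contains $c$. Hence $\sigma_1\in D_1^c$. Every token of $\sigma_{j+1}$, for $j\ge1$, is a nonempty subset of $\sigma_j$. By induction, $\sigma_k\in D_k^c$, and therefore $\tau\in D^c_k$. ∎

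**Proof of Corollary 12 and Theorem 3.** Corollary 9 gives (a)⇒(b), and (c)⇒(a) is immediate.

Assume (b). Run Figure 1 with a table for a complex containing $\mathcal N(n,t)$. By Theorem 11, every correct process outputs $\delta(u,v)$ for its input $v$ and some $u\in\tau$. If clause $c$ applies, then $v\in S_c$ and $\tau\in D^c_k$. By Definition 5, the clause is satisfied.

Only finitely many complexes occur as $\mathcal N(n,t)$. Fourier–Motzkin elimination turns each condition "$K\in\mathcal N(n,t)$" into linear inequalities in $n$ and $t$. So a single threshold algorithm can first select the nerve, using guards without counters, and then run Figure 1 with its table.

For a colorless task no selection is needed. Use the largest nerve $\mathcal N_\rho$ and the colorless guards of Proposition 10. The resulting algorithm is basic. ∎

**Proof of Theorem 13.** By Corollary 12, $\mathcal T$ is solvable under $n>\rho t$ exactly if $\mathcal N_\rho$ has a table. As $\rho$ grows, $\mathcal N_\rho$ shrinks. It changes only at the finitely many values $1+\nu(K)$, and it is constant on the half-open intervals that start at these values. This proves item 1.

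For item 2, put $M=mB=m(2^m+2)$, so that $t>b=mM$. Consider the complex
$$\mathcal N'=\{K\neq\emptyset:\nu(K)(t-M)\ge n-t\}.$$
For $K\in\mathcal N'$, choose $w$ with $|w|=n-t$ and $w(V\setminus S)\le t-M$ for all $S\in K$. For $S\in K$, choose $h$ supported in $S$, with $h\ge w$ on $S$ and $|h|=n-t$. Then $|w\vee h|\le n-M$, so Theorem 8 gives a table for $\mathcal N'$.

Let $\rho'=\max\big(3,\,1+\frac{n-t}{t-M}\big)$. Since $\mathcal N_{\rho'}\subseteq\mathcal N'$, the value $\rho^*$ exists and is at most $\rho'$. If $\rho^*>3$, then
$$n\ge t+(\rho^*-1)(t-M)\ge\rho^*t-mM. \qquad ∎$$

**Proof of Proposition 14.** Summing the $p$ constraints that define $\nu(K_0)$ gives $\ell|w|\le p$. The uniform vector attains this bound, so $\nu(K_0)=p/\ell$. Put $\rho=1+p/\ell$.

No simplex of $\mathcal N_\rho$ includes all of $K_0$. Hence $k=1$ and $\delta(K,v)=K\cap K_0$ define a table.

For $3\le\rho'<\rho$, the set $K_1=K_0\cup\{V\}$ is a simplex of $\mathcal N_{\rho'}$. Suppose there were a table, and let $u$ be the vertex of $X_k$ located at the vertex $K_1$ of $X_1$. It lies in $D^S_k$ for all $S\in K_1$. By clause $V$, the sets $\delta(u,v)$, $v\in V$, form a chain. By clause $S\in K_0$, one of them contains $S$. The largest one therefore equals $K_0$, which is not a permitted output. ∎

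**Proof of Theorem 15.** *Item 1.* By the elimination in the proof of Corollary 12, the finitely many nerves that occur for $n>\rho t$ are computable. For each nerve and each $k$, there are finitely many candidate tables. Search through $k=1,2,\dots$ until every nerve has a table, and apply Corollary 12.

*A criterion for output-only tasks.* For $\rho\ge\max(3,m+1)$, the complex $\mathcal N_\rho$ equals
$$\mathcal N_\infty=\{K\neq\emptyset:\textstyle\bigcap K\ne\emptyset\}.$$
Regard $V$ and its subsets as full simplices. We claim that $\mathcal N_\infty$ has a table if and only if

(∗) for some $k$, a simplicial map $\psi:\operatorname{sd}^kV\to\Gamma(V)$ sends $\operatorname{sd}^kS$ into $\Gamma(S)$ for all $S$.

The maps $\alpha(K)=\bigcap K$ and $\beta(S)=\{S':S'\supseteq S\}$ reverse inclusion. They are therefore simplicial maps between $X_1$ and $\operatorname{sd}V$. They induce simplicial maps between $X_k$ and $\operatorname{sd}^kV$, under which $\alpha$ sends $D_k^S$ into $\operatorname{sd}^kS$ and $\beta$ sends $\operatorname{sd}^kS$ into $D_k^S$.

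Given $\psi$, put $\delta(u,v)=\psi(\alpha(u))$. Given $\delta$, put $\psi(y)=\delta(\beta(y),v_y)$, where $v_y$ is any vertex of the smallest face of $V$ that contains $y$. This proves the claim.

*Item 2.* Take three vertices of a finite two-dimensional complex, joined by three paths that form a simple loop. Let $\Gamma$ map singletons to these vertices, pairs to these paths, and $V$ to the whole complex. By simplicial approximation, (∗) holds exactly if the loop is contractible. Contractibility of such loops is undecidable [19], [20].

*Item 3.* The universal cover of a component of the graph $\Gamma(V)$ is a tree. Consider the condition

(∗∗) one of these trees has nonempty subtrees $Y_S$, each projecting into $\Gamma(S)$, with $Y_S\cap Y_{S'}\ne\emptyset$ whenever $S\cap S'\neq\emptyset$.

Solvability for some $\rho$ implies (∗). This implies (∗∗): lift $\psi$ to the cover, and let $Y_S$ be the image of the face $S$.

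Now assume (∗∗), and let $K\in\mathcal N_3$. The members of $K$ intersect pairwise, since two disjoint members would force $\nu(K)\le2$. By the Helly property of subtrees, $Y_K=\bigcap_{S\in K}Y_S$ is a nonempty subtree, and hence contractible. We can therefore map $X_1$ continuously to the tree, skeleton by skeleton, so that a chain with least member $K$ goes into $Y_K$. A simplicial approximation sends $D_k^S$ into $Y_S$. Its projection to $\Gamma(V)$ is a table for $\mathcal N_3$.

Finally, each cover is the regular labeled tree of non-backtracking walks from a vertex. Condition (∗∗) is a monadic second-order sentence about it, and such sentences are decidable by Rabin's theorem [21]. ∎

**Proof of Theorem 17.** Use the colorless clauses and $\mathcal N=\mathcal N_\infty$. Figure 1 and Theorem 11 do not depend on the families $\Delta_S$, so they apply here. Put
$$q_0=1,\qquad q_{i+1}=2^{|\mathcal E|}q_i+d,\qquad q=q_d,\qquad b'=qm+d.$$

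*Extraction.* Suppose an algorithm solves the task at $(n,t)$ with $n>t\ge b'$. Let $L=n-qm$. For each $K\in\mathcal N$, let $w^K$ put all its mass $L$ on one element of $\bigcap K$. Apply Proposition 6 to $w(z)=\sum_Kz_Kw^K$. Now all $n$ processes participate.

If $z\in Z^S$, every ordinary process that takes a step has its input in $S$. Declare correct the processes that do not stop and have inputs in $S$. At most $qm+d\le t$ processes are faulty. Since $q>d$, the set of correct inputs is exactly $S$. Thus $E(z)$ is admissible, and
$$\{(v,\text{outcome of }p): v\in S,\ p\text{ a }v\text{-probe that does not stop in }E(z)\}\in\Delta_S. \tag{5}$$

Let $F(z)$ be the set of pairs $(p,e)$ such that probe $p$ emits $e$ in $E(z)$, and apply Proposition 7. For every simplex $\tau$ of $X_k$, fix $z_\tau=z_u$ for some $u\in\tau$ with the largest $F(z_u)$. Then $\tau\subseteq\tau'$ implies $F(z_\tau)\subseteq F(z_{\tau'})$.

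*The threshold algorithm.* Run Figure 1. A process with input $v$ also stores a set $G$ of $v$-probes, initially all $q$ of them. Whenever $A_k$ grows, it consults $E(z_{A_k})$ and does the following:

1. It removes from $G$ the probes that stop in this execution.
2. It keeps a largest class of remaining probes with the same outcome.
3. It emits all events of that outcome.

Only finitely much information about finitely many executions is used, so this is a basic threshold algorithm.

*Correctness.* Consider any parameters with $n>\max(3,m+1)\,t$. Their nerve is $\mathcal N_\infty$. Let $S$ be the set of correct inputs. By Theorem 11, all sets $A_k$ grow to a common simplex $\tau\in D_k^S$.

Each process makes at most $d$ updates. After $i$ updates, $|G|\ge q_{d-i}\ge1$. Since $G$ shrinks and $F(z_{A_k})$ grows, each emitted set contains the previous one. Hence the outcome of the process equals that of a $v$-probe that does not stop in $E(z_\tau)$. As $z_\tau\in Z^S$, the requirement follows from (5) and closure under subsets. ∎

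**Proof of Theorem 18.** The inputs are the 15 two-element subsets of $\{1,\dots,6\}$, and the events are $1,\dots,6$. There are two requirements:

- If no correct input contains $j$, then every correct process emits $j$.
- The correct processes do not together emit all six events.

*Solvability.* For $n>3t$, reliable broadcast [3] guarantees that all correct processes deliver the value of a correct sender. It also guarantees that correct processes never deliver different values from the same sender.

Let every process reliably broadcast its input. A process emits $j$ once it has delivered inputs avoiding $j$ from $n-t$ senders. The first requirement follows.

For the second, assign to each sender its delivered input, or an arbitrary one if there is none. If $j$ is emitted, at most $t$ assigned inputs contain $j$. If all six events were emitted, counting incidences would give $2n\le6t$, a contradiction.

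*Impossibility.* Let $n=14s$ and $f=t=4s$. In *scenario $j$*, each of the ten pairs avoiding $j$ is the input of $s$ correct processes. Call its histogram $h^j$. For $i\ne j$, exactly four pairs avoid $i$ and contain $j$. Hence
$$h^j(U)\le\max_i h^i(U)\le h^j(U)+f\qquad\text{for all }U\subseteq V. \tag{6}$$

Given a threshold algorithm, define one local run for every input $v$, in rounds. Let $U_r(\mu)$ be the set of inputs whose run has sent $\mu$ by round $r$, with $U_0(\mu)=\emptyset$. In round $r+1$, every run takes one step with
$$\mathit{rcvd}_\mu=\max_i h^i(U_r(\mu)).$$
These values are nondecreasing in $r$.

In scenario $j$, let every correct process follow the run of its input, one step per round. The upper bound in (6) makes every step legal. The sets $U_r(\mu)$ stabilize, so the lower bound makes the execution admissible.

If the algorithm meets the first requirement, the run for $v$ therefore emits every $j\notin v$. In scenario 1, the correct processes with inputs $\{2,3\}$ and $\{4,5\}$ then together emit all six events. This violates the second requirement. ∎
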